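# Beyond the Quadratic Model: How Many Samples Stabilize a Transformer Loss Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-based analysis shows that adding a sample to a dataset of size $k$ changes the quadratic model of a Transformer's loss by $O(1/k)$. These increments are not summable and the model ignores ReLU kinks, so the bound does not say when the landscape has converged. We study this question for the exact loss, on the same Euclidean ball of weights and in terms of the same quantities: spectral norms, attention scale and LayerNorm variances. When these are bounded, a post-norm block of width $d$ needs $\Theta(\log d)$ samples in the worst case for any fixed small accuracy, whatever the context length. Its error is also $\tilde O(d^{1/4}/\sqrt k)$, where standard covering arguments give $\tilde O(d^{1/2}/\sqrt k)$. For two blocks we prove that the exponent $1/2$ is optimal. Reed–Muller codes give a landscape that needs almost $d$ samples to reach an accuracy that its quadratic model reaches with polylogarithmically many.

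**Keywords:** Transformers, Loss landscape, Sample size, Uniform convergence, Layer Normalization, Locally decodable codes.

## 1 Introduction

Deciding how much data a Transformer needs requires knowing when further samples stop changing its loss surface. Let $\mathcal L_k$ be the empirical loss on $k$ samples. Petrov et al. (2025) compute the Hessian of a post-norm Transformer block and bound its norm by a quantity $M$ built from spectral norms and LayerNorm variances. Their Theorem 7 concludes that

$$|\mathcal L_{k+1}(w)-\mathcal L_k(w)|\le\frac{2B+M\|w-w^*\|^2}{k+1},\tag{1}$$

where $B$ bounds the sample losses at $w^*$. The derivation assumes that $w^*$ is stationary for both losses, and it replaces them by their second-order Taylor polynomials.

Inequality (1) does not imply convergence, since its right side is not summable. Existing uniform convergence bounds do imply convergence, but on a Euclidean ball around a general $w^*$ they require polynomially many samples in the width. The quadratic model needs only logarithmically many, by matrix concentration. We determine which behavior the exact landscape follows, and find that the answer depends on depth.

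**Contributions.** In this summary, the depth, spectral norms, attention scale and inverse variances are treated as constants.

- For one block, we bound $|\mathcal L_{k'}-\mathcal L_k|$ uniformly on the ball for all $k<k'\le\infty$, with no stationarity assumption and no Taylor approximation. The width enters through $d^{1/4}$ in place of $d^{1/2}$, and $O(\log d)$ samples suffice for any fixed accuracy (Theorem 1).
- We show that $\log d$ samples are necessary, and that no sample bound is polynomial in both $\log d$ and the inverse accuracy (Theorem 2).
- For stacked blocks, which Petrov et al. leave to future work, we show that the optimal width exponent at rate $k^{-1/2}$ is exactly $1/2$ (Theorems 3 and 4). The lower bound holds even under their assumptions.

**Outline.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results and Section 5 discusses their limits. Appendix A collects standard tools, and Appendix B contains the proofs.

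## 2 Related Work

**Dataset Size and Landscape Stabilization.** Kiselev and Grabovoy (2024) proved increment bounds like (1) for fully connected networks, and Petrov et al. (2025) carried them to Transformers. Kiselev and Grabovoy (2026) study mean-square increments along leading Hessian directions. These works treat one added sample under a quadratic model. We treat any number of added samples and the exact loss.

**Uniform Convergence for Transformers.** The VC bounds of Yang et al. (2026) for hard attention and Dooley et al. (2026) for softmax attention grow with the number of parameters. The bounds of Edelman et al. (2022), Trauger and Tewari (2024) and Sakai and Imaizumi (2026) use mixed norms or spectra of the weights, and grow polynomially with the width for orthogonal weight matrices. Centering the covering argument at $w^*$, as in Bartlett et al. (2017), leaves a factor $\sqrt d\,\|w-w^*\|$. We improve this factor for one block and show that its exponent cannot be improved for two.

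**Distance from a Reference Point.** Nagarajan and Kolter (2019) proposed distance from initialization as a capacity measure. Daniely and Granot (2019, 2024) obtained nearly width-free bounds for deep networks with suitably smooth activations, and for one hidden Lipschitz layer with a linear readout. Magen and Shamir (2023) showed that size-independent bounds fail for general Lipschitz readouts. Our Lemma 1(a) uses Daniely and Granot's method of short random descriptions, and its linear part is a variant of their two-layer result. The new difficulty is that LayerNorm introduces a quadratic form in the ReLU outputs.

**Locally Decodable Codes.** Briët et al. (2012, 2019) connected these codes to failures of concentration. Our two bounds on the quadratic form adapt the ideas behind the two-query lower bounds of Katz and Trevisan (2000) and Kerenidis and de Wolf (2004). Our examples implement the classical Reed–Muller line decoder and the retrieval scheme of Dvir and Gopi (2016) with weights of bounded spectral norm. We know of no earlier use of this connection for Transformer landscapes.

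## 3 Preliminaries

Vectors are rows. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $t_+=\max(t,0)$, applied entrywise. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Let $\Pi$ be the projection of $\mathbb R^{d_V}$ onto the vectors of mean zero, and put $\mathrm{LN}(u)=u\Pi/\|u\Pi\|$. A block maps tokens $x_1,\dots,x_L$ to $z_1,\dots,z_L$ by

$$p_{ij}=\mathrm{softmax}_j\big(\tau\,x_iW_QW_K^\top x_j^\top\big),\qquad a_i=\sum_jp_{ij}x_j,$$

$$y_i=\mathrm{LN}(x_i+a_iW_V),\qquad z_i=\mathrm{LN}\big(y_i+(y_iW_1)_+W_2\big).$$

Here $W_Q,W_K\in\mathbb R^{d_V\times d_K}$, the hidden layer has $d_{\rm ff}$ units, and the *width* is $d=\max(d_V,d_K,d_{\rm ff})$. A model is a composition of $D$ blocks, and $w$ lists all its weights. A sample with targets $t_1,\dots,t_L$ has loss $l(w)=\frac1L\sum_i\|z_i-t_i\|^2$.

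This is the bias-free block and mean-squared loss of Petrov et al. in different units. Divide their input rows by a bound $\rho$ on the row norms, and divide their LayerNorm outputs and targets by $\sqrt{d_V}$. Then $\tau=\rho^2/\sqrt{d_K}$. We keep $\tau$ explicit because, like $M$, it grows with the token norm.

**Assumption 1.** *All input tokens and targets have norm at most 1. There are $K\ge2$, $0<r\le1$ and a point $w^*$ such that, throughout the ball $\mathbb B=\{w:\|w-w^*\|\le r\}$, every weight matrix has spectral norm at most $K$, and every LayerNorm input on every sample satisfies $\|u\Pi\|\ge1/K$.*

The point $w^*$ need not be stationary, and no further bound is placed on the rank or Frobenius norm of its matrices.

For independent samples from one distribution, write $\mathcal L_k=\frac1k\sum_{j\le k}l_j$ and $\mathcal L_\infty=\mathbb E\,l$. With $w^*$ fixed before sampling and $k<k'\le\infty$, define

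$$\Delta_{k,k'}=\sup_{w\in\mathbb B}|\mathcal L_{k'}(w)-\mathcal L_k(w)|,\qquad\Lambda=\log(4kLd).$$

For $\mathcal F\subset\mathbb R^n$, the *entropy* $\mathcal H(\mathcal F,\varepsilon)$ is the logarithm of the least number of $\varepsilon$-balls covering $\mathcal F$ in the root-mean-square norm $(\frac1n\sum_if_i^2)^{1/2}$.

## 4 Method

We first bound the entropy of linear and quadratic forms in a perturbed ReLU layer. A single block reduces to these forms. We then show what changes when a second block is added.

### 4.1 Entropy of a Perturbed ReLU Layer

Consider $n$ data points, indexed by $i$, and $m$ neurons, indexed by $v$. Fix real numbers $b_{iv}$, vectors $\zeta_{iv}$ and $\beta_i\in\mathbb R^m$ of norm at most 1, and a symmetric $m\times m$ matrix $G$ with $\|G\|_2\le1$. Define $\varphi_i\in\mathbb R^m$ by

$$\varphi_{iv}=(b_{iv}+\langle\theta_v,\zeta_{iv}\rangle)_+-(b_{iv})_+.\tag{2}$$

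As the parameters range over $\sum_v\|\theta_v\|^2\le1$ and $\|E\|_F\le1$, we obtain the sets

$$\mathcal F_1=\big\{(\langle\beta_i,\varphi_i\rangle)_{i\le n}\big\},\qquad\mathcal F_2=\big\{(\varphi_i(G+E)\varphi_i^\top)_{i\le n}\big\}.$$

**Lemma 1** (Entropy of linear and quadratic forms).

*(a) For $\varepsilon\ge1/n$,*

$$\mathcal H(\mathcal F_1,\varepsilon)\le\frac{C\log^4(4mn)}{\varepsilon^2},\qquad\mathcal H(\mathcal F_2,\varepsilon)\le\frac{C\sqrt m\,\log^4(4mn)}{\varepsilon^2}.$$

*(b) For every $\varepsilon>0$, both entropies are at most $e^{C/\varepsilon^2}\log(2m)$.*

The proof is in Appendix B.1. The usual argument covers the vectors $\varphi_i$ themselves, which costs a factor $m$.

### 4.2 Convergence for a Single Block

**Theorem 1** (Convergence of the exact landscape). *Let $D=1$ and let Assumption 1 hold.*

*(a) For every dataset, every $w\in\mathbb B$ and all $k<k'<\infty$,*

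$$|\mathcal L_{k'}(w)-\mathcal L_k(w)|\le\Big(1-\frac k{k'}\Big)\max_jl_j(w)\le4\Big(1-\frac k{k'}\Big).$$

*(b) For all $k<k'\le\infty$,*

$$\mathbb E\,\Delta_{k,k'}\le\Big[C+K^C\Lambda^3\big((1+\tau)\,r+d^{1/4}r^2\big)\Big]\sqrt{\frac1k-\frac1{k'}}.$$

*(c) For $0<\varepsilon\le1$ and every context length $L$, we have $\mathbb E\,\Delta_{k,k'}\le\varepsilon$ for all $k<k'\le\infty$ as soon as*

$$k\ge\exp\big(K^C(1+\tau)/\varepsilon^2\big)\,\log d.$$

The proof is in Appendix B.2.

Part (a) is elementary and is included for comparison. The quadratic model of Petrov et al. has $l_j(w)\le B+\frac M2\|w-w^*\|^2$, and inserting this in (a) with $k'=k+1$ gives half the right side of (1). Parts (b) and (c) are the main improvement.

Our lower bounds use a strong notion of necessity. We say that $D$ blocks of width $d$ *need more than $k_0$ samples for accuracy $\varepsilon$* if, for $d_V=d_K=d_{\rm ff}=d$ and every $L$ and $\tau$, there are a point $w^*$ and a distribution with three properties:

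1. Assumption 1 holds with $K=2$ and $r=1/4$.
2. Every sample loss is smooth near $w^*$, vanishes at $w^*$, and has Hessian norm at most $C$ there.
3. $\Delta_{k,\infty}\ge\varepsilon$ for every dataset of size $k\le k_0$.

By the second property, the hypotheses behind (1) hold for every $k$, with $B=0$ and bounded sample Hessians.

**Theorem 2** (Lower bounds for one block). *For all large $d$, one block of width $d$ needs*

*(a) more than $c\log d$ samples for accuracy $c$;*

*(b) more than $\exp\big(c(\log\log d)^2/\log\log\log d\big)$ samples for accuracy $c(\log d)^{-5}$.*

The proof is in Appendix B.3.

Part (a) shows that the dependence on $d$ in Theorem 1(c) is optimal. The number in (b) exceeds every power of $\log d$. Hence the exponential in Theorem 1(c) cannot be replaced by a polynomial in $1/\varepsilon$, and $d^{1/4}$ in Theorem 1(b) cannot be replaced by a power of $\log d$.

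### 4.3 Convergence for Stacked Blocks

The next bound follows from the layerwise covering method of Bartlett et al. (2017) and Edelman et al. (2022). We record it because Theorem 4 shows that its width exponent is optimal.

**Theorem 3** (Any depth). *Under Assumption 1, for all $k<k'\le\infty$,*

$$\mathbb E\,\Delta_{k,k'}\le\Big[C+\big(K(1+\tau)\big)^{CD}\Lambda^{3/2}\sqrt d\;r\Big]\sqrt{\frac1k-\frac1{k'}}.$$

**Theorem 4** (Lower bound for two blocks). *Let $q\ge8$ be a power of two, $s\ge2$ an integer, and $d\ge2q^{s+1}$. Two blocks of width $d$ need more than $\frac15\binom{s+q-2}{s}$ samples for accuracy $cq^{-6}$. In particular:*

*(a) For each $\gamma\in(0,1)$ and all large $d$, they need more than $d^{1-\gamma}$ samples for accuracy $(\log d)^{-13/\gamma}$.*

*(b) For each $A>0$ there is $\varepsilon>0$ such that, for all large $d$, they need more than $(\log d)^A$ samples for accuracy $\varepsilon$.*

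The proofs are in Appendices B.4 and B.5.

Taking $k=\lfloor d^{1-\gamma}\rfloor$ in (a) shows that any bound of the form $Cd^\alpha\Lambda^C/\sqrt k$ for two blocks must have $\alpha\ge1/2$. Thus Theorem 1(b) fails at depth two, and by (b) so does Theorem 1(c).

## 5 Discussion and Conclusion

If the sample Hessians at $w^*$ have norm at most $M$, then symmetrization and Property 3 below show that their average has expected error $O(M\sqrt{\log P/k})$, where $P$ is the number of weights. The quadratic model therefore predicts a logarithmic sample size at every depth.

Theorem 1 confirms this prediction for one block at fixed accuracy. Theorem 4 refutes it for two blocks. In that example, the quadratic model reaches accuracy $(\log d)^{-13/\gamma}$ after polylogarithmically many samples, while the landscape needs $d^{1-\gamma}$. A bound on the curvature at $w^*$ thus cannot determine the sample size of a deeper model.

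The results concern worst-case distributions, single-head attention and squared loss, and we report no experiments. The logarithmic sample size requires bounded $K$ and $\tau$. In particular, it does not cover tokens of norm $\sqrt{d_V}$ with scores divided by only $\sqrt{d_K}$. We have not determined the optimal width factor for one block at rate $k^{-1/2}$. It exceeds every power of $\log d$ and is at most $d^{1/4}$ up to logarithms.

## A Appendix / Covering Preliminaries

Write $\mathcal E_k=\mathbb E\,\Delta_{k,\infty}$, and let $\gamma_i$ be independent standard Gaussians. Properties 1 and 2 are in Wainwright (2019, Chapters 4–5). Property 3 is Theorem 4.1.1 of Tropp (2015).

**Property 1** (Symmetrization and Dudley's bound). Suppose the losses lie in $[0,4]$, and on every dataset the set $\{(l_j(w))_{j\le k}:w\in\mathbb B\}$ has entropy at most $\mathcal H(\varepsilon)$. Then for every $\varepsilon_0>0$,

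$$\mathcal E_k\le C\varepsilon_0+\frac C{\sqrt k}\int_{\min(\varepsilon_0,4)}^4\sqrt{1+\mathcal H(\varepsilon)}\,d\varepsilon.$$

**Property 2** (Sudakov). A set $T\subset\mathbb R^n$ contains a Euclidean $\varepsilon$-net of log-size at most $C\mathcal W^2/\varepsilon^2$, where $\mathcal W=\mathbb E\sup_{f\in T}\sum_i\gamma_if_i$ is its Gaussian width.

**Property 3** (Matrix series). For symmetric $p\times p$ matrices $A_i$,

$$\mathbb E\Big\|\sum_i\gamma_iA_i\Big\|_2\le\Big(2\log(2p)\,\Big\|\sum_iA_i^2\Big\|_2\Big)^{1/2}.$$

The same holds with random signs in place of the $\gamma_i$.

**Property 4** (Softmax). Let $p^\lambda=\mathrm{softmax}(\sigma+\lambda\delta)$. Since $\frac d{d\lambda}p_j^\lambda=p_j^\lambda(\delta_j-\langle p^\lambda,\delta\rangle)$,

$$\|p^1-p^0\|_1\le2\int_0^1\sum_jp^\lambda_j|\delta_j|\,d\lambda\le2\|\delta\|_\infty.$$

**Proposition 1** (Linear classes; compare Zhang, 2002). *Let $\zeta_1,\dots,\zeta_n$ have norm at most 1.*

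*(a) For each $\theta$ with $\|\theta\|\le\rho$ there is a sum $\hat\theta$ of at most $\rho^2/\varepsilon^2$ vectors $\pm\varepsilon\zeta_i$ such that $\max_i|\langle\theta-\hat\theta,\zeta_i\rangle|\le\varepsilon$. There are at most $(2n+1)^{\rho^2/\varepsilon^2}$ such sums.*

*(b) For probability weights $\pi_i$, the ball $\|\theta\|\le\rho$ contains an $\varepsilon$-net of log-size at most $C\rho^2/\varepsilon^2$ for the seminorm $(\sum_i\pi_i\langle\theta,\zeta_i\rangle^2)^{1/2}$.*

*Proof.* For (a), start at $\hat\theta=0$. While some inequality fails, add $\varepsilon\zeta_i$ with the sign of $\langle\theta-\hat\theta,\zeta_i\rangle$. Each step lowers $\|\theta-\hat\theta\|^2$ by at least $\varepsilon^2$.

For (b), the set $\{(\sqrt{\pi_i}\langle\theta,\zeta_i\rangle)_i\}$ has Gaussian width $\rho\,\mathbb E\|\sum_i\gamma_i\sqrt{\pi_i}\zeta_i\|\le\rho$. Apply Property 2. ∎

**Proposition 2** (Two sample sizes). *We have $\mathbb E\Delta_{k,k'}\le2\mathcal E_k$. If $\mathcal E_j\le A/\sqrt j$ for all $j\le k$, then $\mathbb E\Delta_{k,k'}\le2A\sqrt{1/k-1/k'}$.*

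*Proof.* The sequence $\mathcal E_j$ is nonincreasing, because $\mathcal L_{j+1}$ is the average of its leave-one-out means. With the triangle inequality, this gives the first claim.

The second claim is immediate for $k'=\infty$. Otherwise let $\mathcal L'$ be the mean over the last $k'-k$ samples, so that

$$\mathcal L_{k'}-\mathcal L_k=(1-k/k')(\mathcal L'-\mathcal L_k).\tag{3}$$

With $j=\min(k,k'-k)$,

$$\mathbb E\Delta_{k,k'}\le2\Big(1-\frac k{k'}\Big)\mathcal E_j\le2A\Big(1-\frac k{k'}\Big)\sqrt{\frac1k+\frac1{k'-k}}=2A\sqrt{\frac1k-\frac1{k'}}.\qquad∎$$

**Proposition 3** (Separation). *Suppose that for each subset of $n$ given samples, some $w\in\mathbb B$ makes every loss in the subset exceed every loss outside it by at least $2\varepsilon$. Then, under the uniform distribution on these samples, $\Delta_{k,\infty}\ge\varepsilon$ for every dataset of size $k\le n/2$.*

*Proof.* The population measure minus the empirical measure has total mass zero. It is positive exactly on the unseen samples, where its mass is at least $1/2$. Choose $w$ for that subset. ∎

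## B Appendix / Proofs of the Theorems

### B.1 Proof of Lemma 1

Since $|\varphi_{iv}|\le\|\theta_v\|$, we have $\|\varphi_i\|\le1$, and both sets lie in $[-2,2]^n$. We may therefore assume $\varepsilon<2$.

**Part (a).** Put $\ell=\log(4mn)$ and $J=\lceil\log_2(100n)\rceil\le C\ell$. Fix $(\theta,E)$. We construct a short random bit string from which both forms can be estimated using only the fixed data.

*Step 1: discretization.* Let $\rho_v$ be the least number of the form $2^j/\sqrt m$, with $j\ge0$ an integer, that is at least $\|\theta_v\|$. Then $\sum_v\rho_v^2\le5$.

For $0\le j\le J$, let $\theta_v^j$ be the approximant of Proposition 1(a) at accuracy $2^{-j}\rho_v$, with $\theta_v^0=0$. It is a sum of at most $4^j$ vectors. Let $\varphi_{iv}^j$ be (2) evaluated at $\theta_v^j$. Then

$$\varphi^0_{iv}=0,\qquad|\varphi^j_{iv}-\varphi^{j-1}_{iv}|\le3\cdot2^{-j}\rho_v.$$

The vector $\tilde\varphi_i=\varphi_i^J$ satisfies $\|\tilde\varphi_i-\varphi_i\|\le\sqrt5\,2^{-J}\le\varepsilon/40$. Hence $\|\tilde\varphi_i\|\le2$, and replacing $\varphi$ by $\tilde\varphi$ changes either form by less than $\varepsilon/2$.

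*Step 2: probing one neuron.* A *probe* of $v$ picks a level $j\in\{1,\dots,J\}$ with probability $4^{-j}$ and returns

$$\xi_{iv}=4^j(\varphi^j_{iv}-\varphi^{j-1}_{iv})/\rho_v\qquad(i\le n).$$

Here and below, any unassigned probability returns zero. We have

$$\mathbb E\xi_{iv}=\tilde\varphi_{iv}/\rho_v,\qquad\mathbb E\xi_{iv}^2\le9J.$$

The outcome is determined by $(v,\rho_v,j,\theta_v^j,\theta_v^{j-1})$, which has a self-delimiting description of at most $C4^j\ell$ bits. The expected length is at most $CJ\ell$.

*Step 3: the fixed forms.* Pick $v$ with probability $\rho_v^2/5$, probe it, and set $Y_i=5\xi_{iv}e_v/\rho_v$. Then

$$\mathbb EY_i=\tilde\varphi_i,\qquad\mathbb E\,Y_i^\top Y_i\preceq45J\,I.$$

Let $\bar Y_i$ and $\bar Y_i'$ be independent averages of $N$ independent copies. Their errors $\eta_i,\eta_i'$ are centered, with covariance at most $\nu I$, where $\nu=45J/N$. So $\langle\beta_i,\bar Y_i\rangle$ estimates $\langle\beta_i,\tilde\varphi_i\rangle$ with mean-square error at most $\nu$. Moreover,

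$$\bar Y_iG\bar Y_i'^\top-\tilde\varphi_iG\tilde\varphi_i^\top=\eta_iG\tilde\varphi_i^\top+\tilde\varphi_iG\eta_i'^\top+\eta_iG\eta_i'^\top.$$

The three terms are centered and uncorrelated. Their variances sum to at most $8\nu+\nu^2\|G\|_F^2\le8\nu+m\nu^2$.

*Step 4: the variable form.* Pick $(u,v)$ with probability $|E_{uv}|\rho_u\rho_v/5$. By Cauchy–Schwarz, these probabilities sum to at most 1. Probe $u$ and $v$ independently, even when $u=v$, and return $5\,\mathrm{sign}(E_{uv})\,\xi_{iu}\xi'_{iv}$. This has mean $\tilde\varphi_iE\tilde\varphi_i^\top$ and second moment at most $CJ^2$. An average of $N$ copies has variance at most $CJ^2/N$.

*Step 5: counting.* Take $N=\lceil CJ^2/\varepsilon^2\rceil$ for $\mathcal F_1$ and $N=\lceil CJ^2\sqrt m/\varepsilon^2\rceil$ for $\mathcal F_2$. In each case the mean-square error at every $i$ is at most $\varepsilon^2/12$, and the expected total length is at most $CNJ\ell$.

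By Markov's inequality, some outcome has both root-mean-square error at most $\varepsilon/2$ and length at most $3CNJ\ell$. Decoding all strings up to that length gives an $\varepsilon$-cover of the stated size.

**Part (b).** Put $\eta=\varepsilon/16$.

*Step 1: a finite alphabet for each neuron.* Write $\theta_v=\rho\bar\theta$ with $\rho=\|\theta_v\|>0$. Then

$$\varphi_{iv}/\rho=(b_{iv}/\rho+\langle\bar\theta,\zeta_{iv}\rangle)_+-(b_{iv}/\rho)_+.$$

By Proposition 1(b), $\bar\theta$ can be replaced by one of $e^{C/\eta^2}$ points of the unit ball, at root-mean-square cost $\eta$.

For fixed $\bar\theta$, each coordinate is continuous and monotone in $\rho$, and stays in an interval of length at most 1. The resulting curve has length at most 1 in the norm $\frac1n\sum_i|f_i|$. Thus $\lceil\eta^{-2}\rceil$ of its points cover it within $\eta^2$ in that norm, and hence within $\eta$ in root mean square.

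Each neuron therefore has a $2\eta$-net $f_{v,1},\dots,f_{v,A}\in[-1,1]^n$, with $A\le e^{C/\eta^2}$. Choose a nearest element $\alpha(v)$, arbitrary if $\theta_v=0$, and put $\tilde\varphi_{iv}=\|\theta_v\|f_{v,\alpha(v)}(i)$. Then

$$\|\tilde\varphi_i\|\le1,\qquad\frac1n\sum_i\|\varphi_i-\tilde\varphi_i\|^2\le4\eta^2.$$

Both forms change by at most $8\eta=\varepsilon/2$ in root mean square.

*Step 2: linearization.* Let $\omega\in\mathbb R^{mA}$ have entry $\|\theta_v\|$ at $(v,\alpha(v))$ and zeros elsewhere. Let $T_i$ be the $mA\times m$ matrix with entry $f_{v,\alpha}(i)$ at $((v,\alpha),v)$ and zeros elsewhere. Then $\tilde\varphi_i=\omega T_i$, with $\|\omega\|\le1$ and $\|T_i\|_2\le\sqrt A$. The matrices $T_i$ do not depend on the parameters.

We bound the Gaussian width of each term.

- The linear form has width at most $\mathbb E\|\sum_i\gamma_iT_i\beta_i^\top\|\le\sqrt{An}$.
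- The form with $G$ has width at most $\mathbb E\|\sum_i\gamma_iT_iGT_i^\top\|_2\le A\sqrt{2n\log(2mA)}$, by Property 3.
- For the form with $E$, use $\sum_{u,v}|E_{uv}|\|\theta_u\|\|\theta_v\|\le1$. Its width is at most the expected maximum of the $(mA)^2$ variables $|\sum_i\gamma_if_{u,\alpha}(i)f_{v,\alpha'}(i)|$, which is at most $C\sqrt{n\log(2mA)}$.

Property 2 at Euclidean radius $\varepsilon\sqrt n/2$ now bounds both entropies by $CA^2\log(2mA)/\varepsilon^2\le e^{C/\varepsilon^2}\log(2m)$. ∎

### B.2 Proof of Theorem 1

Part (a) follows from (3) and $0\le l_j\le4$.

For (b) and (c), fix a dataset and index its $n=kL$ tokens by $i$. Averaging over the tokens of each sample does not increase root-mean-square distances, so it suffices to cover the token losses.

*Step 1: removing LayerNorm.* Put $u_i=(x_i+a_iW_V)\Pi$ and $s_i=u_i+(u_iW_1)_+W_2\Pi$. Positive homogeneity and Assumption 1 give

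$$z_i=s_i/\|s_i\|,\qquad\|s_i\|\ge K^{-2}.$$

The token loss is therefore $1+\|t_i\|^2-2\Psi(\langle s_i,t_i\rangle,\|s_i\|^2)$, where $\Psi(\alpha,\beta)$ is $\alpha/\sqrt{\max(\beta,K^{-4})}$ clipped to $[-1,1]$. The function $\Psi$ is $K^4$-Lipschitz in each variable on all of $\mathbb R^2$.

Since $u=u_+-(-u)_+$, we can write $s_i=(\zeta_iU)_+V$, where

$$\zeta_i=\tfrac12(x_i,a_i),\qquad A=2\begin{pmatrix}I\\W_V\end{pmatrix}\Pi,\qquad U=(A,\,-A,\,AW_1),\qquad V=\begin{pmatrix}I\\-I\\W_2\Pi\end{pmatrix}.$$

Here $\|\zeta_i\|\le1$, and $U$ has at most $3d$ columns. With stars marking values at $w^*$,

$$\|U\|_2,\ \|V\|_2\le K^C,\qquad\|U-U^*\|_F,\ \|V-V^*\|_F\le K^Cr.$$

In particular, our expression for the token loss is $K^C$-Lipschitz in $a_i$ on the unit ball.

*Step 2: covering attention.* Let $S=W_QW_K^\top-W_Q^*W_K^{*\top}$, so that $\|S\|_F\le2Kr$. The scores differ from those at $w^*$ by $\tau x_iSx_j^\top$, which is linear in $S$. We give two covers. Each replaces the $a_i$ by other convex combinations of tokens and changes the losses by at most $\varepsilon/2$ in root mean square.

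For the first, apply Proposition 1(a) to the $kL^2$ matrices $x_i^\top x_j$, followed by Property 4. The log-size is at most

$$K^C\tau^2r^2\Lambda/\varepsilon^2.\tag{4}$$

For the second, note that every $S$ with $\|S\|_F\le2Kr$ gives $p_{ij}\le e^{4K\tau r}p^*_{ij}$. For two such matrices $S,S'$, Property 4 yields

$$\|a_i(S)-a_i(S')\|\le2\tau e^{4K\tau r}\Big(\sum_jp^*_{ij}\,\big(x_i(S-S')x_j^\top\big)^2\Big)^{1/2}.$$

Proposition 1(b), with weights $p^*_{ij}/n$, then gives log-size at most

$$K^C\tau^2e^{8K\tau}/\varepsilon^2.\tag{5}$$

*Step 3: the remaining weights.* Fix one element of an attention cover, so that the $\zeta_i$ are fixed. Put

$$g_i=(\zeta_iU^*)_+,\qquad G^*=V^*V^{*\top},\qquad E_0=VV^\top-G^*,$$

$$\psi_i=(\zeta_iU)_+-g_i,\qquad\psi_i'=t_i(V-V^*)^\top,\qquad\psi_i''=g_iE_0.$$

Then $\|E_0\|_F\le K^Cr$. Expanding $s_i=(g_i+\psi_i)V$ gives the exact identities

$$\langle s_i,t_i\rangle=g_iV^*t_i^\top+\langle\psi_i,t_iV^{*\top}\rangle+\langle\psi_i',g_i\rangle+\langle\psi_i,\psi'_i\rangle,$$

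$$\|s_i\|^2=g_iG^*g_i^\top+2\langle\psi_i,g_iG^*\rangle+\langle\psi_i'',g_i\rangle+2\langle\psi_i,\psi_i''\rangle+\psi_i(G^*+E_0)\psi_i^\top.$$

For a suitable $\varrho=K^Cr$, the vector $\varphi_i=(\psi_i,\psi'_i,\psi''_i)/\varrho$ has the form (2), with $m\le9d$. For $\psi_i$, take $b_{iv}=(\zeta_iU^*)_v/\varrho$ and let $\theta_v$ be column $v$ of $(U-U^*)/\varrho$. The other coordinates are linear in a row of $V-V^*$ or a column of $E_0$, and we obtain them by taking $b_{iv}=1$.

Each right side above is thus a fixed vector plus an element of $K^Cr\,\mathcal F_1+K^Cr^2\mathcal F_2$, for suitable fixed $\beta_i$ and $G$. Since $\Psi$ is Lipschitz, the entropy $\mathcal H(\varepsilon)$ of the losses is at most (4) or (5), plus two terms of each of the forms

$$\mathcal H\big(\mathcal F_1,\varepsilon/(K^Cr)\big),\qquad\mathcal H\big(\mathcal F_2,\varepsilon/(K^Cr^2)\big).$$

*Step 4: conclusion.* For $\varepsilon\ge\varepsilon_0=\max(1,K^Cr)/k$, Lemma 1(a) and (4) give

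$$\mathcal H(\varepsilon)\le K^C\Lambda^4\big((1+\tau)^2r^2+\sqrt d\,r^4\big)/\varepsilon^2.$$

Since $\log(4/\varepsilon_0)\le\Lambda$, Property 1 gives

$$\mathcal E_k\le\big[C+K^C\Lambda^3\big((1+\tau)r+d^{1/4}r^2\big)\big]/\sqrt k.$$

The bracket is nondecreasing in $k$, so Proposition 2 proves (b).

For $\varepsilon\le1$, Lemma 1(b) and (5) give $\mathcal H(\varepsilon)\le\exp(K^C(1+\tau)/\varepsilon^2)\log d$. Entropy is nonincreasing in the radius, so Property 1 yields

$$\mathcal E_k\le C\varepsilon_0+C\sqrt{(1+\mathcal H(\varepsilon_0))/k}.$$

Taking $\varepsilon_0=c\varepsilon$ and applying Proposition 2 proves (c). ∎

### B.3 Proof of Theorem 2

**Common setting.** The following conventions also apply in Appendix B.5.

Sample $a$ consists of $L$ copies of a centered unit vector $x_a$, with all targets equal to $x_a$. We use orthonormal coordinates in the centered subspace. They include $e_0$, one vector $e_a$ for each sample, and a block of coordinates called the *register*. At all points that we construct, $W_Q=W_K=W_V=0$, so a block acts by $x\mapsto\mathrm{LN}(x+(xW_1)_+W_2)$.

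At $w^*$, the feed-forward matrices will have spectral norm below $1/4$, their outputs will vanish on every $x_a$, and no pre-activation will be zero. Unused hidden units receive a sufficiently small nonzero weight from $e_0$ and zero outgoing weights.

These facts give the first two properties required in Section 4.2. On the ball of radius $1/4$, all matrices have norm at most $1/2$, and all LayerNorm inputs satisfy $\|u\Pi\|\ge3/4$. The losses are smooth near $w^*$ and vanish there. Each Hessian is therefore $2\mathbf J^\top\mathbf J$, where $\mathbf J$ is the Jacobian of an output token in $w$. The chain rule gives $\|\mathbf J\|_2\le C$, because the derivatives in $W_Q$ and $W_K$ vanish at $w^*$.

For the third property we use Proposition 3. If the output is a positive multiple of $x_a+v$ with $v\perp x_a$, then

$$l=2-2(1+\|v\|^2)^{-1/2}.\tag{6}$$

For $\|v\|\le1$, the derivative of this expression in $\|v\|^2$ is at least $1/3$.

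**A product gadget.** Let $g_a\in\{\pm1\}^N$ be pairwise orthogonal, let $R$ be an $N\times N$ matrix with $\|R\|_2\le1$, and put $\kappa=1/8$. Take $x_a=(e_0+e_a)/\sqrt2$.

For $\delta\in[-1,1]^N$, let $T_\delta$ have row $g_a/\sqrt N$ at $e_a$, row $\delta/\sqrt N$ at $e_0$, and zeros elsewhere. Put

$$W_1=\kappa\,(T_\delta,\,-T_\delta,\,e_0^\top).$$

Let $W_2$ send a hidden vector $(\xi,\xi',\xi_0)$ to $\kappa(\xi+\xi'-\xi_0\mathbf 1/\sqrt N)R$ in the register. For $g=\pm1$ and $|t|\le1$ we have $|g+t|=1+gt$. The feed-forward output is therefore

$$v_a=\kappa^2(2N)^{-1/2}(g_a\odot\delta)R,\tag{7}$$

where $\odot$ is the entrywise product.

The point $w^*$ corresponds to $\delta=0$. There $\|W_1\|_2=\sqrt2\kappa$ and $\|W_2\|_2\le\sqrt3\kappa$, and no pre-activation vanishes. Every $\delta$ gives a point within distance $\sqrt2\kappa<1/4$ of $w^*$.

**Part (a).** Let $n$ be a power of two in $(\frac14\log_2d,\frac12\log_2d]$, and put $N=n2^n$. The gadget fits in width $d$ when $d$ is large.

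Let $h_a$ ($a\le n$) and $h'_y$ ($y\in\{0,1\}^n$) be the rows of $\pm1$ Hadamard matrices of orders $n$ and $2^n$. Take

$$g_a=h_a\otimes\mathbf 1,\qquad\delta_y=\mathbf 1\otimes h'_y.$$

The products $g_a\odot\delta_y=h_a\otimes h'_y$ are pairwise orthogonal. Let $R$ project onto the span of those with $y_a=1$. At $\delta=\delta_y$, equation (7) gives $\|v_a\|=\kappa^2y_a/\sqrt2$. By (6), the loss is zero when $y_a=0$ and is a positive absolute constant when $y_a=1$. Proposition 3 proves (a).

**Part (b).** We use the following theorem of Grolmusz (2000), in the form given by Dvir and Gopi (2016). For all large $s$ there are $n\ge\exp(c\log^2s/\log\log s)$ pairs $\mathbf u_a,\mathbf v_a\in\mathbb Z_6^s$ such that

$$\langle\mathbf u_a,\mathbf v_a\rangle=0,\qquad\langle\mathbf u_{a'},\mathbf v_a\rangle\in\{1,3,4\}\quad(a'\ne a).$$

Take $s=\lfloor(\log d)/3\rfloor$. After discarding at most half of the pairs, we may assume that $n$ is a power of two. Also $n\le6^s$, since the $\mathbf u_a$ are distinct.

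*The code.* Following Dvir and Gopi, for $y\in\{0,1\}^n$ and $z\in\mathbb F_2^s$ define, over $\mathbb F_3$,

$$F(z)=\sum_{a'}y_{a'}(-1)^{\langle z,\mathbf u_{a'}\rangle}(1,\mathbf u_{a'}),\qquad\Phi_a(z)=\langle F(z),(1,-\mathbf v_a)\rangle.$$

The number $(1-t)(1+(-1)^t)$ is divisible by 3 for $t\in\{1,3,4\}$. Hence

$$\Phi_a(z)+\Phi_a(z+\mathbf v_a)=2y_a(-1)^{\langle z,\mathbf u_a\rangle},$$

where $z+\mathbf v_a$ is taken modulo 2.

Define the real vector $\pi_a(z,j)=\mathbb 1[\Phi_a(z)=j]$, for $j\in\mathbb F_3$. Let $P_a$ be the permutation matrix of $(z,j)\mapsto(z+\mathbf v_a,-j)$. If $y_a=0$, then $\pi_aP_a=\pi_a$. If $y_a=1$, the two vectors have disjoint supports. Thus

$$\|\pi_a-\pi_aP_a\|^2=2^{s+1}y_a.\tag{8}$$

*The nonlinearity.* Lift $F(z)$ and $(1,-\mathbf v_a)$ modulo 3 to vectors $\bar F(z),\bar{\mathbf v}_a\in\{1,2,3\}^{s+1}$, and put $\Theta=9s+10$. The integer $\nu_a(z)=\langle\bar F(z),\bar{\mathbf v}_a\rangle$ lies in $[1,\Theta-1]$ and is congruent to $\Phi_a(z)$. Let

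$$\mathrm{hat}(t)=2(t+\tfrac12)_+-4t_++2(t-\tfrac12)_+.\tag{9}$$

This function equals 1 at zero and vanishes for $|t|\ge1/2$. For $j\in\mathbb F_3$, put

$$\phi_j(t)=\sum_{1\le\nu<\Theta,\ \nu\equiv j}\big[\mathrm{hat}(t-\Theta-\nu)-\mathrm{hat}(t+\Theta-\nu)\big].$$

Then $\phi_j(t)=\sum_b\alpha_{j,b}(t-b)_+$, with at most $6\Theta$ terms, $|\alpha_{j,b}|\le4$, $|b|\le2\Theta$ and $b\ne\pm\Theta$. Also $\phi_j(\pm\Theta)=0$.

*The block.* Let $h_a$ be the rows of a Hadamard matrix of order $n$, and put $N=n2^s$. Take

$$x_a=\lambda_a(e_0+e_a+\bar{\mathbf v}_a/\Theta),$$

where $\bar{\mathbf v}_a$ occupies new coordinates and $\lambda_a\ge1/\sqrt3$ normalizes the vector. For $\iota\le n$, give hidden unit $(\iota,z,j,b)$ the pre-activation

$$\mu\lambda_aN^{-1/2}\big(\Theta h_a(\iota)-b+\nu_a(z)\big).$$

The first two terms are read from $e_a$ and $e_0$. They define $W_1^*$, which has spectral norm at most $C\mu\Theta^{3/2}$ because its rows at the $e_a$ are orthogonal. The last term comes from a perturbation that depends on $y$ and has columns $\mu\Theta N^{-1/2}\bar F(z)$. Its Frobenius norm is at most $C\mu\Theta^2$. Take $\mu=c\Theta^{-2}$, so that both norms are below $1/4$.

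The matrix $W_2$ first sums over $b$ with the coefficients $\alpha_{j,b}$, which produces $\mu\lambda_aN^{-1/2}h_a\otimes\pi_a$. It then applies the fixed linear map

$$h_a\otimes\pi\ \mapsto\ \mu'\,h_a\otimes(\pi-\pi P_a)\qquad(a\le n)$$

and writes the result in the register. The subspaces for different $a$ are orthogonal, so $\|W_2\|_2\le C\mu'\sqrt\Theta$. Take $\mu'=c\Theta^{-1/2}$, so that this norm is below $1/4$.

The output vanishes at $w^*$. By (8), at the point corresponding to $y$ it has norm $\sqrt2\,\mu\mu'\lambda_ay_a$. By (6), the loss is zero when $y_a=0$ and at least $c\Theta^{-5}$ when $y_a=1$. The construction uses width at most $C\Theta\,12^s\le d$ for large $d$. Proposition 3 proves (b). ∎

### B.4 Proof of Theorem 3

Fix a dataset and $w\in\mathbb B$. We run a surrogate forward pass, replacing the $5D$ matrices in the order in which they are used.

When a matrix $W$ is reached, the at most $kL$ vectors $\zeta$ that it multiplies are determined by the earlier choices. Apply Proposition 1(a) to $W-W^*$ and the at most $kLd$ functionals $X\mapsto(\zeta X)_v$, at accuracy $\eta/\sqrt d$. This gives a replacement $\hat W$ with $\|\zeta(W-\hat W)\|\le\eta$ for all these $\zeta$. The surrogate pass is thus the true pass with an error of norm at most $\eta$ added after each matrix product.

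Measure errors by their maximum over tokens. While the accumulated error is at most $1/(2K)$, all token vectors have norm at most $K^C$, and all LayerNorm inputs satisfy $\|u\Pi\|\ge1/(2K)$. Each operation then multiplies the error by at most $(K(1+\tau))^C$. For softmax this follows from Property 4, and for LayerNorm from

$$\Big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\|u\|}.$$

Let $\varepsilon\le4$ and $\eta=\varepsilon(K(1+\tau))^{-CD}$, with $C$ large. By induction, the accumulated error stays below $1/(2K)$ and every loss changes by at most $\varepsilon$.

Given the earlier choices, the logarithm of the number of replacements for each matrix is at most $K^Cdr^2\Lambda/\eta^2$. Therefore

$$\mathcal H(\varepsilon)\le\big(K(1+\tau)\big)^{CD}\,dr^2\Lambda/\varepsilon^2.$$

Property 1 with $\varepsilon_0=1/k$ and Proposition 2 complete the proof. ∎

### B.5 Proof of Theorem 4

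We store the Fourier transform of a codeword in the weight perturbation. The first block translates the codeword by an amount chosen by the sample, and the second block decodes it along all lines through the origin.

*Step 1: the code.* Put $N=q^s$. Let $\mathcal P$ be the space of polynomial functions $\mathbb F_q^s\to\mathbb F_q$ of total degree at most $q-2$. It has dimension $n=\binom{s+q-2}s$. For $f\in\mathcal P$, put

$$\sigma(x)=(-1)^{\mathrm{Tr}f(x)},$$

where $\mathrm{Tr}$ is the trace onto $\mathbb F_2$.

Since $\sum_{t\in\mathbb F_q}t^j=0$ for $0\le j\le q-2$, we have $\sum_tf(a+tu)=0$ for all $a,u\in\mathbb F_q^s$. Hence

$$\sigma(a)=\prod_{t\ne0}\sigma(a+tu).$$

Using (9), define

$$S_a(u)=\sum_{t\ne0}\sigma(a+tu),\qquad\phi(S)=\sum_{j\text{ odd},\ 0<j<q}\mathrm{hat}\big(S-(q-1-2j)\big).$$

If $j$ of the summands of $S_a(u)$ are negative, then $S_a(u)=q-1-2j$. Therefore

$$\phi(S_a(u))=\mathbb 1[\sigma(a)=-1]\qquad\text{for every }u.\tag{10}$$

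The function $\phi$ is 2-Lipschitz, takes values in $[0,1]$ and vanishes at zero. It equals $\sum_b\alpha_b(S-b)_+$, with at most $2q$ terms, $|\alpha_b|\le4$ and $0<|b|\le q$.

*Step 2: many codewords have a nearly bounded Fourier transform.* Let $\chi_a(\xi)=(-1)^{\mathrm{Tr}\langle a,\xi\rangle}$, and let $H$ be the symmetric orthogonal matrix with entries $\chi_a(\xi)/\sqrt N$. Put $\Theta=20q$. Let $\delta$ be $\sigma H/\Theta$ clipped entrywise to $[-1,1]$, and set $\tilde\sigma=\Theta\,\delta H$.

Take $f$ uniformly from $\mathcal P$. Polynomials of degree at most three interpolate arbitrary values at four points, so the signs $\sigma(x)$ are unbiased and four-wise independent. Thus $\mathbb E(\sigma H)_\xi^4\le3$. Since $(|t|-\Theta)_+^2\le t^4/\Theta^2$,

$$\mathbb E\,\tfrac1N\|\tilde\sigma-\sigma\|^2\le3/\Theta^2.$$

Call $f$ *good* if $\frac1N\|\tilde\sigma-\sigma\|^2\le6/\Theta^2$. By Markov's inequality, at least half of all $f$ are good.

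Choose $n$ points on which evaluation is a bijection $\mathcal P\to\mathbb F_q^n$. The signs $\sigma$ on these points are uniform on $\{\pm1\}^n$, so the good polynomials realize at least $2^{n-1}$ patterns. By the Sauer–Shelah lemma, a family that shatters no set of size $j+1$ has at most $\sum_{i\le j}\binom ni$ patterns. Hence the good polynomials realize every sign pattern on some set $I$ with $|I|\ge(n-1)/2$. Our samples are indexed by $a\in I$.

*Step 3: the first block.* Use the product gadget of Appendix B.3 with $g_a=\chi_a$, $R=H$, and the vector $\delta$ of a good polynomial. Multiplication by a character becomes translation under $H$. So (7) gives

$$v_a=\vartheta\,\tilde\sigma(a+\cdot),\qquad\vartheta=\frac{\kappa^2}{\Theta\sqrt{2N}}.$$

The block outputs $\lambda(x_a+v_a)$ for some $\lambda>0$. Note that $\|v_a\|\le\kappa^2$, and that this norm does not depend on $a$.

*Step 4: the second block.* Put $\tilde S_a(u)=\sum_{t\ne0}\tilde\sigma(a+tu)$. The map $v\mapsto(\sum_{t\ne0}v_{tu})_u$ is a sum of $q-1$ permutation matrices, and it sends $v_a$ to $\vartheta\tilde S_a$.

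Using this map and the coordinate $e_0$, give hidden unit $(u,b)$ the pre-activation

$$\lambda\mu\vartheta\big(\tilde S_a(u)-b\big),\qquad\mu=\tfrac18q^{-3/2}.$$

For fixed $b$, the weights from the register have norm at most $\mu(q-1)$. Those from $e_0$ have norm $\mu\sqrt{2N}\,\vartheta|b|\le\mu$. So the whole matrix has norm at most $\mu q\sqrt{2q}<1/4$.

Give this unit the outgoing weights $\mu'\alpha_bN^{-1/2}e_\star$, where $e_\star$ is a new coordinate and $\mu'=1/(32\sqrt q)$. This matrix has norm at most $4\mu'\sqrt{2q}<1/4$.

Neither matrix depends on $f$. At $w^*$ the register is zero, so the output is zero and the pre-activations are nonzero multiples of $b$. Both blocks fit in width $2qN$.

*Step 5: separation.* The final output is a positive multiple of $x_a+v_a+\omega\,o_ae_\star$, where

$$o_a=\frac1N\sum_u\phi(\tilde S_a(u))\in[0,1],\qquad\omega=\mu\mu'\vartheta\sqrt N=cq^{-3}.$$

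For good $f$, the root mean square of $\tilde S_a-S_a$ is at most $q\sqrt6/\Theta$. By (10) and the Lipschitz bound on $\phi$,

$$\big|o_a-\mathbb 1[\sigma(a)=-1]\big|\le2q\sqrt6/\Theta<\tfrac14.$$

Since $\|v_a\|$ does not depend on $a$, equation (6) shows that every loss with $\sigma(a)=-1$ exceeds every loss with $\sigma(a)=1$ by at least

$$\tfrac13\,\omega^2\big(\tfrac9{16}-\tfrac1{16}\big)=cq^{-6}.$$

Proposition 3 applies for all $k\le(n-1)/4$, and $(n-1)/4\ge n/5$. This proves the first claim.

*Step 6: choice of parameters.* In both cases, let $s$ be the largest integer with $2q^{s+1}\le d$.

For (a), let $q$ be the least power of two that is at least $(\log d)^{2/\gamma}$. For large $d$ we have $2\le s\le\log d\le q^{\gamma/2}$, and so

$$n\ge(q/s)^s\ge q^{s(1-\gamma/2)}\ge\big(d/(2q^2)\big)^{1-\gamma/2}\ge5d^{1-\gamma}.$$

Also $cq^{-6}\ge(\log d)^{-13/\gamma}$ for large $d$.

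For (b), fix a power of two $q\ge\max(8,A+3)$. Then $s\sim\log d/\log q$ and $n\ge s^{q-2}/(q-2)!$. This exceeds $5(\log d)^A$ for large $d$, while the accuracy $cq^{-6}$ is fixed. ∎
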